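# Exact Sample Path Regularity of Stationary and Isotropic Gaussian Processes from the Covariance Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Da Costa, Pförtner, Da Costa and Hennig determined the Hölder regularity of a Gaussian process (GP) from its covariance kernel, up to an arbitrarily small loss in the exponent. We remove this loss for all stationary kernels, giving necessary and sufficient conditions for the sample paths to lie in a prescribed space $C^{n,\gamma}_{\mathrm{loc}}$. For isotropic kernels in dimension at least two, the condition is a single estimate on the kernel at the origin. For these kernels we also find the almost sure modulus of continuity of the highest continuous derivative, including its constant. The formula needs no regular variation, concavity or nondeterminism assumption. Examples show that the isotropic results fail for general stationary kernels.

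## 1 Introduction

A GP model is specified by a covariance kernel, but its use often depends on the function space in which its sample paths lie. The main theorem of Da Costa, Pförtner, Da Costa and Hennig [1] connects the two. It characterises the kernels whose samples lie in the almost-Hölder space
$$C^{(n+\gamma)^-}_{\mathrm{loc}}=\bigcap_{n'+\gamma'<n+\gamma}C^{n',\gamma'}_{\mathrm{loc}}.$$
This identifies the critical exponent and leaves two questions.

1. Is the critical exponent **attained**?
2. What is the **true modulus of continuity** of the highest derivative?

We answer the first for stationary kernels, and the second for isotropic kernels in dimension at least two.

### 1.1 Summary of Contributions

The following is a special case of our main results, Theorems 3.1 and 3.2.

**Corollary 1.1.** *Let $k(x,y)=k_r(|x-y|)$ be a positive definite kernel on $\mathbb R^d$, $d\ge2$, and let $f\sim\mathcal{GP}(0,k)$.*

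- *For $0<\gamma<1$, $f$ has samples in $C^{n,\gamma}_{\mathrm{loc}}$ if and only if $k_r\in C^{2n}(\mathbb R)$ and*
$$|k_r^{(2n)}(t)-k_r^{(2n)}(0)|=O\!\left(\frac{t^{2\gamma}}{\log(1/t)}\right)\quad\text{as }t\downarrow0.$$
- *If $f$ has samples in $C^n$ but not in $C^{n+1}$, then the modulus of continuity of each $n$-th partial derivative on a cube is almost surely asymptotic to a deterministic function, given by a variational formula in $k$.*

Theorem 3.1 covers every stationary kernel. Theorem 3.2 gives the variational formula, which we evaluate for Matérn kernels (Proposition 3.1) and logarithmic kernels (Proposition 3.2). For the latter, Lévy's classical constant is replaced by a larger one. Proposition 3.3 shows that conditions on the order of magnitude of the increment variance, such as those in [1], cannot answer the first question for all stationary kernels.

### 1.2 Related Work

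The characterisations in [1, 2, 3] all lose an arbitrarily small amount in the exponent. The recent paper [4] characterises Hölder continuity with respect to the canonical metric of the process, whereas we use the Euclidean metric.

Continuity of stationary GPs is settled by the theorem of Dudley and Fernique, which we use in the form given by Marcus and Pisier [5]. The endpoint cases $\gamma\in\{0,1\}$ of Theorem 3.1 are consequences of that theory (see also [6, 7]) and are included for completeness. The sufficiency of the estimate in Corollary 1.1 also follows from classical chaining bounds. The new part is its necessity, with no side condition. The closest relative we know of our stationary criterion is Gao's characterisation of random Taylor series in the Bloch space [8]; see also [9].

Exact moduli of continuity go back to Lévy's theorem for Brownian motion. They have been obtained under concavity or regular variation assumptions [10, 11], for elliptic fields [12], and under strong local nondeterminism [13, 14]. Lee and Zhang [15] recently replaced nondeterminism by a correlation bound on pairs of increments. Their theorem allows non-stationary fields. It requires an increment variance comparable to a regularly varying function, together with an integral condition, and it bounds the limiting constant without identifying it. For isotropic kernels, Theorem 3.2 removes all of these assumptions and identifies the constant.

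Our variational formula is a form of the ground state energy of Derrida's generalised random energy model [16, 17]. That energy also governs the maximum of the scale-inhomogeneous free field [18]. From this literature we borrow the use of partial sums of squares for the upper bound, and of greedy search on a tree for the lower bound. What we add is a comparison of the increments of an arbitrary isotropic GP with such a model, with no loss in the constant, and an argument giving almost sure convergence however slowly the fluctuations decay.

## 2 Preliminaries

As in [1], $f\sim\mathcal{GP}(0,k)$ *has samples in* a function space if some construction of $f$ has all its paths there. We always work with such a construction when one exists. We write $A\asymp B$ if $A/B$ is bounded above and below by positive constants, $A\sim B$ if $A/B\to1$, and $[x]=\min(1,|x|)$. The constants $c,C>0$ may change from line to line.

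Let $I=[-\frac12,\frac12]^d$. For a continuous $W:I\to[0,\infty)$, put
$$\mathcal J[W]=\int_0^\infty\sqrt{\log\frac1{\operatorname{Leb}\{z\in I:W(z)\le t^2\}}}\;dt .$$
This functional is monotone in $W$, and $\mathcal J[c^2W]=c\,\mathcal J[W]$.

We use four classical facts about centered separable GPs. For the first three see [19, Theorem 7.1] and [20, Theorems 1.3.3, 2.1.1, 2.2.3]. For the last see [5] and [21, Chapter 13].

- **(F1) Concentration.** If $S=\sup X<\infty$ almost surely, then $\mathbb ES$ and $\varsigma^2=\sup\operatorname{Var}X$ are finite, and $\mathbb P(\pm(S-\mathbb ES)>t)\le e^{-t^2/2\varsigma^2}$.
- **(F2) Dudley's bound.** $\mathbb E\sup X\le C\int_0^\infty\sqrt{\log N(t)}\,dt$, where $N(t)$ is the covering number of the index set for the metric $\|X_p-X_{p'}\|_2$.
- **(F3) Sudakov–Fernique.** If $\|Y_p-Y_{p'}\|_2\le\|X_p-X_{p'}\|_2$ for all $p,p'$, then $\mathbb E\sup Y\le\mathbb E\sup X$.
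- **(F4) Dudley–Fernique.** Let $X$ be stationary on $\mathbb R^d$ with $W(z)=\mathbb E(X(z)-X(0))^2$ continuous. The following are equivalent: $X$ has continuous samples; $X$ is almost surely bounded on $I\cap\mathbb Q^d$; $\mathcal J[W]<\infty$. Moreover $\mathbb E\sup_I|X|\asymp\|X(0)\|_2+\mathcal J[W]$, with constants depending only on $d$.

### 2.1 Setup

Let $k(x,y)=k_s(x-y)$ be a stationary kernel on $\mathbb R^d$. We assume that $k$ is continuous, as it must be if the samples are. If $k_s\in C^{2n}$ and $|\alpha|=n$, let $g_\alpha$ be the mean-square derivative of $f$ of order $\alpha$. It is a stationary GP with covariance $(-1)^n\partial^{2\alpha}k_s$. Define
$$\sigma_\alpha^2(h)=2(-1)^n\big(\partial^{2\alpha}k_s(0)-\partial^{2\alpha}k_s(h)\big),$$
$$V_\alpha(h,z)=\sigma_\alpha^2(h)+\sigma_\alpha^2(z)-\tfrac12\sigma_\alpha^2(z+h)-\tfrac12\sigma_\alpha^2(z-h).$$
With $\Delta_hg(x)=g(x+h)-g(x)$, these equal $\mathbb E(\Delta_hg_\alpha)^2$ and $\frac12\mathbb E(\Delta_z\Delta_hg_\alpha)^2$ respectively.

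We call $k$ *properly isotropic* if $k(x,y)=k_r(|x-y|)$ for an even function $k_r$, and this formula defines a positive definite kernel on $\mathbb R^{d'}$, where $d'=\max(d,2)$. For $d\ge2$ this is ordinary isotropy. For $d=1$ it still includes, for example, the Matérn kernels. By Bochner's theorem there is then a finite *radial spectral measure* $G$ on $[0,\infty)$ with
$$k_r(|h|)=\int\!\!\int_{S^{d'-1}}e^{i\lambda\theta\cdot h}\,d\theta\,G(d\lambda),\tag{1}$$
where $d\theta$ is the uniform probability measure.

## 3 Hölder Regularity

**Definition 3.1.** For $n\in\mathbb N_0$ and $\gamma\in(0,1]$, the space $C^{n,\gamma}_{\mathrm{loc}}$ consists of the functions in $C^n(\mathbb R^d)$ whose $n$-th partial derivatives are $\gamma$-Hölder on compact sets. We set $C^{n,0}_{\mathrm{loc}}=C^n$.

**Theorem 3.1 (Exact Hölder regularity).** *Let $n\in\mathbb N_0$ and $\gamma\in[0,1)$. The following conditions are necessary and sufficient for $f\sim\mathcal{GP}(0,k)$ to have samples in $C^{n,\gamma}_{\mathrm{loc}}$.*

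*(1) For stationary $k$: $k_s\in C^{2n}(\mathbb R^d)$ and, for all $|\alpha|=n$,*

- *if $\gamma=0$, then $\mathcal J[\sigma_\alpha^2]<\infty$;*
- *if $\gamma>0$, then for each coordinate vector $e_i$ and some $A>0$,*
$$\text{(a)}\ \ \sup_{j\ge0}2^{j\gamma}\mathcal J\big[V_\alpha(2^{-j}e_i,\cdot)\big]<\infty,\qquad\text{(b)}\ \ \sum_{j\ge0}\exp\Big(-\frac{A\,4^{-j\gamma}}{\sigma_\alpha^2(2^{-j}e_i)}\Big)<\infty .$$

*(2) For properly isotropic $k$: $k_r\in C^{2n}(\mathbb R)$ and, with $\kappa(t)=|k_r^{(2n)}(t)-k_r^{(2n)}(0)|$,*

- *if $\gamma=0$, then $\int_0^{1/2}\sqrt{\kappa(t)/\log(1/t)}\;dt/t<\infty$;*
- *if $\gamma>0$, then $\kappa(t)=O\big(t^{2\gamma}/\log(1/t)\big)$ as $t\downarrow0$.*

*In both cases, $f$ has samples in $C^{n,1}_{\mathrm{loc}}$ if and only if it has samples in $C^{n+1}$.*

Terms of (b) with zero denominator are read as $0$. The proof is in Appendix A.

**Remark 3.1.** Condition (b) forces $\sigma_\alpha(h)=O(|h|^\gamma)$. Conversely, this bound with any larger exponent implies (a) and (b), because $V_\alpha(h,z)\le2\min(\sigma^2_\alpha(h),\sigma^2_\alpha(z))$. Intersecting over exponents therefore recovers the stationary and isotropic cases of the main theorem of [1].

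We now turn to the modulus of continuity
$$\omega_K(g,\delta)=\sup\{|g(y)-g(x)|:x,y\in K,\ |x-y|\le\delta\}.$$

**Definition 3.2.** For $0<|h|\le1$, let
$$Z_h=\{z:0<|z|\le1,\ |z|\notin(|h|/4,4|h|)\},\qquad u(h,z)=\log\frac1{|z|}+\log^+\frac{|h|}{|z|}.$$
A measurable function $a:[0,\infty)\to[0,\infty)$ is *admissible* for $h$ if
$$\int_0^\infty a^2\le\sigma_\alpha^2(h)\qquad\text{and}\qquad\int_{u(h,z)}^\infty a^2\le V_\alpha(h,z)\quad\text{for all }z\in Z_h .$$
Set
$$\phi_\alpha(h)=\sqrt{2d}\,\sup_{a\text{ admissible}}\int_0^\infty a,\qquad\Phi_\alpha(\delta)=\sup_{0<|h|\le\delta}\phi_\alpha(h).$$

Informally, $e^{d\,u(h,z)}$ counts the pairs of points at distance about $|h|$ that can be told apart at resolution $|z|$. The quantity $V_\alpha(h,z)$ is roughly the part of the variance of an increment that comes from finer scales.

**Theorem 3.2 (Exact modulus of continuity).** *Let $k$ be properly isotropic, and suppose that $f\sim\mathcal{GP}(0,k)$ has samples in $C^n$ but not in $C^{n+1}$. Let $|\alpha|=n$, and let $K\subset\mathbb R^d$ be compact with non-empty interior. Then $0<\Phi_\alpha(\delta)<\infty$ for small $\delta$, and*
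$$\lim_{\delta\downarrow0}\frac{\omega_K(\partial^\alpha f,\delta)}{\Phi_\alpha(\delta)}=1\qquad\text{almost surely}.$$

The proof is in Appendix B. The hypothesis can be read off the kernel by Theorem 3.1(2), and it holds for some $n$ unless the samples are discontinuous or smooth. Every gauge of continuity is covered at once.

**Corollary 3.1.** *In the setting of Theorem 3.2, let $\varrho$ be any positive function. As $\delta\downarrow0$, the bound $\omega_K(\partial^\alpha f,\delta)=O(\varrho(\delta))$ holds with probability one if $\Phi_\alpha=O(\varrho)$, and with probability zero otherwise.*

The three propositions below are proved in Appendix C.

### 3.1 Matérn Kernels

These are given by $k_r(t)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\sqrt{2\nu}\,t)^\nu K_\nu(\sqrt{2\nu}\,t)$ for $t>0$. Write $\nu=n+\gamma$ with $n\in\mathbb N_0$ and $\gamma\in(0,1]$. Let $\ell_\nu(\delta)=\delta^\gamma$ if $\gamma<1$, and $\ell_\nu(\delta)=\delta\sqrt{\log(1/\delta)}$ if $\gamma=1$.

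**Proposition 3.1.** *For $|\alpha|=n$, the limit $c_\alpha=\lim_{\delta\downarrow0}\max_{|h|=\delta}\sigma_\alpha(h)/\ell_\nu(\delta)$ exists in $(0,\infty)$, and almost surely*
$$\omega_K(\partial^\alpha f,\delta)\sim c_\alpha\,\ell_\nu(\delta)\sqrt{2d\log(1/\delta)}.$$
*In particular, the critical exponent is not attained. For $\nu=1$ we have $\omega_K(f,\delta)\sim2\sqrt d\,\delta\log(1/\delta)$.*

Here the formula reduces to Lévy's form, familiar from elliptic fields [12]. In the next example it does not.

### 3.2 Logarithmic Kernels

**Proposition 3.2.** *Let $k$ be properly isotropic with $G((\lambda,\infty))\sim\frac12(\log\lambda)^{-\beta}$ as $\lambda\to\infty$, where $\beta>1$. Then $\sigma_0^2(h)\sim(\log(1/|h|))^{-\beta}$ and, almost surely,*
$$\omega_K(f,\delta)\sim C_\beta\sqrt{2d}\,\Big(\log\frac1\delta\Big)^{\frac{1-\beta}2},\qquad C_\beta=\sqrt{\frac\beta2}\;t_\beta^{-\frac{\beta+1}2}\Big(2t_\beta-1+\frac{4t_\beta}{\beta-1}\Big),$$
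*where $t_\beta$ is the unique root in $(1,\infty)$ of $t^{\beta+1}=(\beta+1)t-\beta/2$.*

Lévy's form would give the constant $1$. Instead, for example, $t_2=2\cos(2\pi/9)$ and $C_2\approx4.32$.

### 3.3 Lacunary Kernels

**Proposition 3.3.** *Let $0<\gamma<1$.*

1. *In every dimension there are two stationary kernels with $\sigma_0^2(h)\asymp|h|^{2\gamma}/\log\log(1/|h|)$ near $0$, exactly one of which gives samples in $C^{0,\gamma}_{\mathrm{loc}}$.*
2. *Neither of the conditions (a) and (b) implies the other.*
3. *There is a stationary GP on $\mathbb R$, with samples in $C^0$ but not in $C^1$, for which $\omega_{[0,1]}(f,\delta)$ is not almost surely asymptotic to any deterministic function.*

Every stationary kernel on $\mathbb R$ is a function of $|x-y|$. So the word "properly" cannot be dropped from Theorem 3.1(2) or from Theorem 3.2.

## 4 Discussion on Non-Stationary Kernels

The theorem of [1] also treats arbitrary kernels, and we do not give an explicit exact criterion in that generality. There is an obstruction. Let $(\xi_j)$ be any centered Gaussian sequence with bounded variances, and let $0<\gamma<1$. The lacunary series $\sum_j2^{-j\gamma}\xi_j\cos(2^jx)$ is $\gamma$-Hölder exactly when $\sup_j|\xi_j|<\infty$. A general criterion would therefore have to decide the boundedness of arbitrary Gaussian sequences, which is the subject of Talagrand's majorising measure theorem [22].

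Theorem 3.1 does extend to any kernel $k$ for which $Ck_0-k$ and $Ck-k_0$ are positive definite, for some stationary $k_0$ and some $C$. One applies the criterion to $k_0$. To see this, suppose $k_1-k_2$ is positive definite, and take independent GPs $f_2,f'$ with kernels $k_2$ and $k_1-k_2$. Then $f_2$ is the average of $f_2+f'$ and $f_2-f'$, both of which have kernel $k_1$.

## 5 Conclusion

For stationary GPs, membership of each Hölder space is decided by explicit conditions on the kernel. For properly isotropic GPs these reduce to one condition at the origin, and the modulus of continuity is determined to first order.

# Appendix

## A Proof of Theorem 3.1

We first reduce to $n=0$, as in [1].

**Lemma A.1.** *Let $k$ be stationary and $\gamma\in[0,1]$.*

1. *$f$ has samples in $C^{n,\gamma}_{\mathrm{loc}}$ if and only if $k_s\in C^{2n}$ and every $g_\alpha$ with $|\alpha|=n$ has samples in $C^{0,\gamma}_{\mathrm{loc}}$.*
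2. *If $f$ has samples in $C^{0,1}_{\mathrm{loc}}$, then it has samples in $C^1$.*

*Proof.* (1) Jointly Gaussian variables that converge almost surely converge in $L^2$. So continuous sample derivatives are continuous mean-square derivatives, which gives necessity.

Conversely, the $g_\beta$ with $|\beta|<n$ have continuous modifications by Kolmogorov's criterion, and those with $|\beta|=n$ have them by assumption. For $|\beta|<n$, the identity $g_\beta(x+te_i)-g_\beta(x)=\int_0^tg_{\beta+e_i}(x+ue_i)\,du$ holds almost surely for rational $x,t$. By continuity it holds for all $x,t$. Thus the $g_\beta$ are the sample derivatives.

(2) By (F1), the Lipschitz constant of $f$ on $2I$ is square integrable, so $\sigma_0(h)=O(|h|)$. By Fatou's lemma the spectral measure has a second moment, so $k_s\in C^2$. On $I\cap\mathbb Q^d$, each $g_{e_i}$ is almost surely bounded by this Lipschitz constant. Now apply (F4) and part (1). ∎

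**Proof of Theorem 3.1(1).** Lemma A.1 and (F4) give the case $\gamma=0$ and the last sentence of the theorem. Let $0<\gamma<1$ and drop the index $\alpha$. We must show that $g$ has samples in $C^{0,\gamma}_{\mathrm{loc}}$ if and only if (a) and (b) hold. For continuous $g$, put $M_{ij}=2^{j\gamma}\sup_I|\Delta_{2^{-j}e_i}g|$. By (F4),
$$\mathbb EM_{ij}\asymp2^{j\gamma}\big(\sigma(2^{-j}e_i)+\mathcal J[V(2^{-j}e_i,\cdot)]\big).\tag{2}$$

**Sufficiency.** Condition (b) gives $\sigma(2^{-j}e_i)=O(2^{-j\gamma})$. As $\sigma$ is continuous and subadditive, binary expansion of the coordinates of $h$ gives $\sigma(h)=O(|h|^\gamma)$. So $g$ has continuous samples. By (2) and (a), the means $\mathbb EM_{ij}$ are bounded. By (F1) and (b),
$$\sum_j\mathbb P\big(M_{ij}>\mathbb EM_{ij}+\sqrt{2A}\big)<\infty .$$
Hence $\sup_{i,j}M_{ij}<\infty$ almost surely. Binary expansion of $y-x$ shows that $g$ is $\gamma$-Hölder on $I$. Stationarity extends this to all compact sets.

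**Necessity.** By (F1), the Hölder seminorm of $g$ on a cube has finite mean. So (2) gives (a).

For (b), let $\mu$ be the spectral measure of $g$. Choose a real even Schwartz function $\Psi$ whose Fourier transform is supported in $\{\frac12<|\xi|<4\}$ and equals $1$ on $\{1\le|\xi|\le2\}$. For $l\ge0$ put
$$\zeta_l=2^{l\gamma}\int\Psi(x)\big(g(2^{-l}x)-g(0)\big)\,dx .$$
By stationarity, the Hölder seminorm of $g$ on the segment $[0,x]$ has mean at most $C(1+|x|)$. Therefore
$$\mathbb E\sup_l|\zeta_l|\le C\int|\Psi(x)||x|^\gamma(1+|x|)\,dx<\infty .$$
The $\zeta_l$ are jointly Gaussian, with
$$\mathbb E\zeta_l\zeta_{l'}=2^{(l+l')\gamma}\int\hat\Psi(2^{-l}\xi)\hat\Psi(2^{-l'}\xi)\,\mu(d\xi).$$
So they are independent along each residue class modulo $3$. By the second Borel–Cantelli lemma, $\sum_l\mathbb P(|\zeta_l|>t)<\infty$ for some $t>0$. Let $b_l=\mathbb E\zeta_l^2$ and $b_{-1}=1$. A standard Gaussian exceeds $x\ge0$ with probability at least $ce^{-x^2}$, so
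$$\sum_le^{-t^2/b_l}<\infty,\qquad\text{and in particular}\quad\sup_lb_l<\infty .$$

Let $\gamma'=\min(\gamma,1-\gamma)$. We have $\sigma^2(h)\le4\int[\,|h||\xi|\,]^2\mu(d\xi)$, and $\mu(2^l\le|\xi|\le2^{l+1})\le4^{-l\gamma}b_l$ for $l\ge0$. Hence
$$4^{j\gamma}\sigma^2(2^{-j}e_i)\le C\sum_{l\ge-1}4^{-\gamma'|j-l|}b_l\le C'\sup_{l\ge-1}2^{-\gamma'|j-l|}b_l .$$
With $A=C't^2$, the series in (b) is at most
$$\sum_l\sum_j\exp\big(-2^{\gamma'|j-l|}t^2/b_l\big)\le C\sum_le^{-t^2/b_l}<\infty,$$
where we used that $t^2/b_l$ is bounded away from zero. ∎

For the rest of this appendix and in Appendix B, $k$ is properly isotropic. Each of the conditions $k_s\in C^{2n}$ and $k_r\in C^{2n}$ is equivalent to $\int\lambda^{2n}dG<\infty$. Assume this and fix $|\alpha|=n$. By (1), the covariance of $g=g_\alpha$ is
$$\int\psi(\lambda h)\,F(d\lambda),\qquad\psi(x)=\int e^{i\theta\cdot x}\,\varpi(d\theta).$$
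Here $\varpi$ is the probability measure on $S^{d'-1}$ proportional to $\theta^{2\alpha}d\theta$, and $F$ is a positive multiple of $\lambda^{2n}G(d\lambda)$. The condition $d'\ge2$ has two consequences.

- For $x\ne0$, the variable $\theta\cdot x$ has no atoms under $\varpi$.
- The function $\psi$ and all its derivatives tend to $0$ at infinity, by the decay of Bessel functions.

Let $\chi_x(\theta)=e^{i\theta\cdot x}$, and let $\|\cdot\|$ be the norm of $L^2(\varpi)$. Put
$$w(h)=\|\chi_h-1\|^2=2-2\psi(h),$$
$$v(h,z)=\tfrac12\|(\chi_h-1)(\chi_z-1)\|^2=w(h)+w(z)-\tfrac12w(z+h)-\tfrac12w(z-h).$$
Then $\sigma^2(h)=\int w(\lambda h)\,dF$ and $V(h,z)=\int v(\lambda h,\lambda z)\,dF$. Define the non-decreasing functions $s,\tau\ge0$ by
$$s(\rho)^2=\int[\lambda\rho]^2dF,\qquad\tau(\rho,r)^2=\int[\lambda\rho]^2[\lambda r]^2dF .$$
Splitting the integral at $\lambda=1/r$ gives
$$s(\rho)^2-C\rho^2/r^2\le\tau(\rho,r)^2\le\min(s(\rho),s(r))^2.\tag{3}$$

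**Lemma A.2.** *We have $w(h)\asymp[h]^2$ and $v(h,z)\asymp[h]^2[z]^2$. Hence $\sigma(h)\asymp s(|h|)$ and $V(h,z)\asymp\tau(|h|,|z|)^2$.*

*Proof.* The upper bounds follow from $|\chi_z-1|\le2[z]$. For the lower bounds it suffices to find $c>0$ with $\varpi(|\chi_z-1|\le c[z])\le\frac13$ for all $z\ne0$. If there is none, take counterexamples $z_j$ for a sequence $c_j\to0$. Along a subsequence, one of the following holds.

- $z_j\to0$ and $z_j/|z_j|\to e$. Then $|\chi_{z_j}-1|/[z_j]\to|\theta\cdot e|$, which is positive almost everywhere.
- $z_j\to z\ne0$. Then the limit is $|\chi_z-1|/[z]$, again positive almost everywhere.
- $|z_j|\to\infty$. Then $\psi(mz_j)\to0$ for each integer $m\ne0$, so $\chi_{z_j}$ converges in law to the uniform distribution on the circle.

In each case $\varpi(|\chi_{z_j}-1|\le c_j[z_j])\to0$, a contradiction. ∎

**Proof of Theorem 3.1(2).** Up to constant factors, $s$ and $\tau$ are the same for all $|\alpha|=n$. Taking $\alpha=ne_1$ shows that $\kappa(t)\asymp s(t)^2$.

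Suppose $W(z)\asymp\ell(|z|)^2$, where $\ell$ is continuous and non-decreasing with $\ell(0)=0$. Then
$$\ell(\sqrt d)+\mathcal J[W]\asymp\ell(\sqrt d)+\int_0^{1/2}\frac{\ell(r)\,dr}{r\sqrt{\log(1/r)}}.\tag{4}$$
Indeed, with $r(t)=\sup\{r\le\sqrt d:\ell(r)\le t\}$, both sides are comparable to $\int_0^{\ell(\sqrt d)}\big(1+\sqrt{\log^+(1/r(t))}\big)dt$. Taking $\ell=s$ settles the case $\gamma=0$.

Let $\gamma>0$, and suppose $s(\rho)^2=O(\rho^{2\gamma}/\log(1/\rho))$. Then the terms of (b) decay geometrically. Apply (4) with $\ell=\tau(\rho,\cdot)$ and use (3). For small $|h|=\rho$ we get
$$\mathcal J[V(h,\cdot)]\le Cs(\rho)\sqrt{\log(1/\rho)}+C\int_0^\rho r^{\gamma-1}dr\le C\rho^\gamma,$$
which is (a).

Conversely, assume (a) and (b). Let $\rho=2^{-j}$ be small, and put $r=\rho^{(1-\gamma)/2}$. By (b), $s(\rho)\le C\rho^\gamma$. Restricting the integral in (4) to $[r,\frac12]$ and using (a), we get $\tau(\rho,r)\sqrt{\log(1/\rho)}\le C\rho^\gamma$. By (3),
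$$s(\rho)^2\le\frac{C\rho^{2\gamma}}{\log(1/\rho)}+C\rho^{1+\gamma}\le\frac{C\rho^{2\gamma}}{\log(1/\rho)}.$$
Monotonicity of $s$ extends this to all small $\rho$. ∎

## B Proof of Theorem 3.2

The set $K$ lies between two cubes, and $\Phi$ does not depend on $K$. So we may assume that $K$ is a cube centered at $0$, with sides parallel to the axes. Write $\omega(\delta)=\omega_K(g,\delta)$ and $m(\delta)=\mathbb E\omega(\delta)$.

For pairs $p=(x,y)$ and $p'=(x',y')$, write
$$X_p=g(y)-g(x),\qquad q=y-x,\quad q'=y'-x',\qquad z=x'-x,\quad z'=y'-y .$$
Then $q'-q=z'-z$, and
$$\chi_{y'}-\chi_{x'}-\chi_y+\chi_x=\chi_x\big((\chi_z-1)(\chi_q-1)+\chi_z(\chi_{q'}-\chi_q)\big).\tag{5}$$
Let $D(p,p')$ be the norm of this function. Then $\mathbb E(X_p-X_{p'})^2=\int D(\lambda p,\lambda p')^2dF$.

**Lemma B.1.** *For each $\varepsilon\in(0,1)$ there are $R>1$, $\eta\in(0,\frac14)$ and $C$ such that the following hold for all $h\ne0$.*

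1. *If $|q-h|\le\eta|h|$, then $w(q)\le(1+\varepsilon)w(h)$.*
2. *If $z\neq0$ and $|z|\notin(|h|/4,4|h|)$, then $\int_{\lambda\ge R/|z|}w(\lambda h)\,dF\le(1+\varepsilon)V(h,z)$.*
3. *Suppose $|q-h|,|q'-h|\le\eta|h|$, and that $|z|,|z'|$ are both at most $|h|/4$ or both at least $4|h|$. Then*
$$V(h,z)+V(h,z')\le(1+\varepsilon)\,\mathbb E(X_p-X_{p'})^2+Cs(|h|)^2\frac{|q-q'|^2}{|h|^2}.$$

*Proof.* We choose $R$ large and then $\eta$ small. Here $o(1)$ denotes a quantity tending to $0$ uniformly as $R\to\infty$. Lemma A.2 is used throughout.

(1) If $|h|>R$, both $w(q)$ and $w(h)$ equal $2+o(1)$. If $|h|\le R$, then $\sqrt{w(q)}\le\sqrt{w(h)}+\eta|h|\le(1+C\eta R)\sqrt{w(h)}$.

(2) We have $w(h)-v(h,z)=2\psi(z)-\psi(z+h)-\psi(z-h)$. For $|z|\ge R$ this is $o(1)[h]^2$. When $|h|\le1$, this follows from the decay of the second derivatives of $\psi$. When $|h|>1$, it follows from $|z\pm h|\ge\frac34|z|$. Thus $w(h)\le(1+\varepsilon)v(h,z)$ if $|z|\ge R$. Apply this to $(\lambda h,\lambda z)$ and integrate.

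(3) The hypotheses are invariant under scaling. So it suffices to prove, for $D=D(p,p')$, that
$$v(h,z)+v(h,z')\le(1+\varepsilon)D^2+C[h]^2|q-q'|^2/|h|^2.\tag{6}$$

Suppose $|h|\le R$. By (5),
$$\sqrt{2v(h,z)}\le D+2\eta[z]|h|+|q-q'|\le D+C\eta R\sqrt{v(h,z)}+R[h]\frac{|q-q'|}{|h|}.$$
Exchanging the roles of $x$ and $y$ gives the same bound with $z'$ in place of $z$. For small $\eta$, rearranging, squaring and adding these bounds gives (6).

Suppose $|h|>R$. Then $D^2=w(z)+w(z')-2E$, where
$$E=\psi(q+z'-z)-\psi(q+z')-\psi(q-z)+\psi(q).$$
We claim that $E=o(1)[z][z']$. If $|z|,|z'|\ge4|h|$, then $[z]=[z']=1$ and all four arguments have norm at least $R/4$. If $|z|,|z'|\le|h|/4$, then $E$ is a mixed difference of $\psi$ over a parallelogram contained in $\{|\cdot|\ge R/4\}$. The claim then follows from the decay of $\psi$ and its first two derivatives.

Hence $D^2=(1+o(1))(w(z)+w(z'))$. The special case $q=q'=h$ gives $v(h,z)=(1+o(1))w(z)$, and likewise for $z'$. This proves (6). ∎

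In the next two lemmas $\varepsilon,R,\eta$ are as above. Constants may depend on $\varepsilon$, but not on $h$ or $t$. Let
$$P_h=\{(x,y)\in K^2:|y-x-h|\le\eta|h|\}.$$

**Lemma B.2 (Upper bound).** *For $0<|h|\le1$ and $t\ge0$,*
$$\mathbb P\Big(\sup_{P_h}|X_p|>(1+\varepsilon)^2\phi(h)+C(1+t)s(|h|)\Big)\le Ce^{-t^2}.$$

*Proof.* By continuity we may restrict $p$ to a countable dense subset of $P_h$.

*Frequency bands.* Let $T\ge1$ be a constant to be chosen. Put $I_1=[0,e^T]$, and $I_l=(e^{(l-1)T},e^{lT}]$ for $l\ge2$. In law, $g=\sum_lg^{(l)}$, where the $g^{(l)}$ are independent GPs with covariances $\int_{I_l}\psi(\lambda\,\cdot)\,dF$. Put
$$s_l^2=\int_{I_l}w(\lambda h)\,dF,\qquad Y_l(p)=\frac{g^{(l)}(y)-g^{(l)}(x)}{s_l}.$$
If $s_l=0$, then $g^{(l)}$ is constant and we set $Y_l=0$. Thus $X_p=\sum_ls_lY_l(p)$ almost surely, and $\sum_ls_l^2=\sigma^2(h)$. By Lemma B.1(1), $\operatorname{Var}Y_l(p)\le1+\varepsilon$.

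*Partial sums of squares.* Fix $l$, and put $\Lambda=e^{lT}$ and $u_l=\log\Lambda+\log^+(\Lambda|h|)$. By (5), Lemma A.2 and the identity $\lambda=\max(\lambda,|h|^{-1})[\lambda h]$, we have for $i\le l$
$$\|Y_i(p)-Y_i(p')\|_2\le C\big(\Lambda|x-x'|+\max(\Lambda,|h|^{-1})|q-q'|\big).$$
Cover $P_h$ by at most $Ce^{du_l}$ pieces, each of diameter at most $1$ for the metric in parentheses.

On the product of one piece with the unit ball of $\mathbb R^l$, consider the GP $(p,b)\mapsto\sum_{i\le l}b_iY_i(p)$. By independence its variance is at most $1+\varepsilon$, and its covering numbers at radius $r\le1$ are at most $(C/r)^{2d+l}$. By (F2), its expected supremum is at most $C_1\sqrt l$, with $C_1$ independent of $T$, $l$ and $h$. By (F1) and a union bound over the pieces,
$$\sup_p\Big(\sum_{i\le l}Y_i(p)^2\Big)^{1/2}\le C_1\sqrt l+\sqrt{2(1+\varepsilon)(du_l+l+t^2)}$$
outside an event of probability at most $Ce^{-l-t^2}$.

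Let $B=(1+\varepsilon)^2$. Since $l\le u_l/T$, we can fix $T$ so large that the right side is at most $\sqrt{2dB(u_l+t^2)}$. Summing over $l$ shows that, outside an event of probability at most $Ce^{-t^2}$,
$$U_l(p):=\frac1{2d}\sum_{i\le l}Y_i(p)^2\le B(u_l+t^2)\qquad\text{for all }p\text{ and }l.\tag{7}$$

*An admissible function.* Assume (7) and fix $p$. With $U_0=0$, define $a=\sqrt{2d}\,s_l/|Y_l(p)|$ on each non-empty interval $(U_{l-1},U_l]$, and $a=0$ elsewhere. Then
$$\sqrt{2d}\int_0^\infty a=\sum_ls_l|Y_l(p)|\ge|X_p|,\qquad\int_{U_l}^\infty a^2\le\sum_{i>l}s_i^2\quad(l\ge0).$$

Given $z\in Z_h$, let $l\ge1$ be minimal with $e^{lT}\ge R/|z|$. Then $u_l\le u(h,z)+2T+2\log R$. So (7) gives
$$U_l\le Bu(h,z)+u_*,\qquad u_*:=B(t^2+2T+2\log R).$$
By Lemma B.1(2), $\sum_{i>l}s_i^2\le(1+\varepsilon)V(h,z)$. It follows that $u\mapsto a(Bu+u_*)$ is admissible. Using Cauchy–Schwarz on $[0,u_*]$, we conclude that
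$$|X_p|\le\sqrt{2d}\int_0^\infty a\le\sqrt{2du_*}\,\sigma(h)+B\phi(h).\qquad∎$$

**Lemma B.3 (Lower bound).** *For all sufficiently small $h\ne0$,*
$$(1-\varepsilon)\phi(h)\le(1+\varepsilon)\,m\big((1-\eta/4)|h|\big)+Cs(|h|).$$

*Proof.* The expected maximum of $N$ independent standard Gaussians is asymptotic to $\sqrt{2\log N}$. Choose an even integer $b$ so large that, for $N=(b/2)^d$, it is at least $(1-\varepsilon)\sqrt{2dT}$, where now $T=\log b$.

*A tree of pairs.* For a word $\mathbf i=(i_1,i_2,\dots)$ with letters in $\{0,\dots,b/2-1\}^d$, put $S(\mathbf i)=d^{-1/2}\sum_lb^{-l}i_l$. These points and their differences have norm at most $\frac12$. Words of equal length that first differ at place $l$ give points at distance at least $b^{-l}/(2\sqrt d)$.

Choose $\rho_0\le\frac12$ such that $K$ contains the ball of radius $\rho_0$ about $0$. Let $M$ be the largest integer with $\rho_0b^{-M}/(2\sqrt d)\ge8|h|$, and let $M'$ be arbitrary. To a word $\mathbf i$ of length $M$ and words $\mathbf j,\mathbf k$ of length $M'$, associate the pair $p=(x,y)$ with
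$$x=\rho_0S(\mathbf i)+\tfrac\eta4|h|S(\mathbf j),\qquad y=\rho_0S(\mathbf i)+(1-\tfrac\eta2)h+\tfrac\eta4|h|S(\mathbf k).$$
For small $h$, these pairs lie in $P_h$ and satisfy $|y-x|\le(1-\eta/4)|h|$.

Consider two such pairs. The following hold with $C_2$ independent of $h$ and $M'$.

- Suppose their words $\mathbf i$ first differ at place $l$. Then $|z|$ and $|z'|$ are at most $1$ and at least $\rho_0b^{-l}/(4\sqrt d)\ge4|h|$. So $u(h,z),u(h,z')\le lT+C_2$.
- Suppose their words $\mathbf i$ agree. Then $|z|,|z'|\le|h|/4$. If their words $\mathbf j$ first differ at place $l$, then $|z|\ge\eta|h|b^{-l}/(8\sqrt d)$, so $u(h,z)\le MT+2lT+C_2$. The same holds for $\mathbf k$ and $z'$.

*A comparison process.* Starting at $u_0=C_2+2T$, lay down consecutive intervals $J_1,\dots,J_M$ of length $T$, followed by $J'_1,\dots,J'_{M'}$ of length $2T$. For admissible $a$, define
$$Y_p=\sum_{l\le M}\|a\|_{L^2(J_l)}\,\xi(\mathbf i|_l)+\frac1{\sqrt2}\sum_{l\le M'}\|a\|_{L^2(J'_l)}\big(\xi'(\mathbf i,\mathbf j|_l)+\xi''(\mathbf i,\mathbf k|_l)\big).$$
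Here $|_l$ denotes the prefix of length $l$, and all the $\xi,\xi',\xi''$ are independent standard Gaussians.

In the first case above, $\mathbb E(Y_p-Y_{p'})^2\le2\int_{\inf J_l}^\infty a^2$, and $\inf J_l\ge\max(u(h,z),u(h,z'))$. In the second case, the $\xi'$ terms contribute nothing if the words $\mathbf j$ agree. Otherwise they contribute at most $\int_{\inf J'_l}^\infty a^2$, and $\inf J_l'\ge u(h,z)$. The $\xi''$ terms are treated in the same way. So in both cases admissibility gives
$$\mathbb E(Y_p-Y_{p'})^2\le V(h,z)+V(h,z').$$

By Lemma B.1(3), the increments of $Y$ are dominated by those of
$$\sqrt{1+\varepsilon}\,X_p+Cs(|h|)\,\xi_0\cdot q/|h|,$$
where $\xi_0$ is an independent standard Gaussian vector in $\mathbb R^d$. So (F3) gives
$$\mathbb E\max_pY_p\le(1+\varepsilon)\,m\big((1-\eta/4)|h|\big)+Cs(|h|).$$

*Greedy search.* Choose the letters of $\mathbf i$, then of $\mathbf j$ and $\mathbf k$, one at a time, each maximising the Gaussian variable it selects. Every step looks at $(b/2)^d$ variables that are independent of the earlier steps. Hence, by the choice of $b$ and Cauchy–Schwarz,
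$$\mathbb E\max_pY_p\ge(1-\varepsilon)\sqrt{2d}\Big(\sum_l\sqrt T\|a\|_{L^2(J_l)}+\sum_l\sqrt{2T}\|a\|_{L^2(J'_l)}\Big)\ge(1-\varepsilon)\sqrt{2d}\int_{u_0}^{u_0+(M+2M')T}a .$$
Let $M'\to\infty$, use $\int_0^{u_0}a\le\sqrt{u_0}\,\sigma(h)$, and take the supremum over $a$. ∎

**Proof of Theorem 3.2.** By Lemma B.3, $\Phi(\delta)<\infty$ for small $\delta$.

**Step 1: the error terms are negligible.** Let $0<r<1$. If $u(h,z)<\log(1/r)$, then $|z|>r$. So by Lemma A.2, the function equal to $c\,\tau(|h|,r)/\sqrt{\log(1/r)}$ on $[0,\log(1/r)]$, and to zero elsewhere, is admissible. Together with (3), this gives
$$s(|h|)\le\frac{C\phi(h)}{\sqrt{\log(1/r)}}+\frac{C|h|}r.\tag{8}$$

We claim that $Q(\delta):=\Phi(\delta)/\delta\to\infty$. Otherwise $\Phi(\delta_j)\le C\delta_j$ along a sequence $\delta_j\to0$, and (8) with $r=\frac12$ gives $s(\delta_j)\le C\delta_j$. By Lemma B.2 and Fatou's lemma, almost surely
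$$\liminf_j\ \delta_j^{-1}\sum_{i=1}^d\ \sup_{x,\,x+\delta_je_i\in K}|\Delta_{\delta_je_i}g(x)|<\infty .$$
Since $g$ is continuous, it is then Lipschitz on $K$. By stationarity and Lemma A.1(2), $g$ has samples in $C^1$. Thus $\int\lambda^{2n+2}dG<\infty$, and $g_{\alpha+e_1}$ has continuous samples. By Lemma A.2, the functions $\sigma_\beta$ with $|\beta|=n+1$ are mutually comparable. So (F4) and Lemma A.1 show that $f$ has samples in $C^{n+1}$, contrary to the hypothesis. This proves the claim, and in particular $\Phi(\delta)>0$.

For small $\delta$ and $0<\rho\le\delta$, take $|h|=\rho$ and $r=(\rho/\Phi(\delta))^{1/2}$ in (8). We obtain
$$s(\rho)\le\frac{C\,\Phi(\delta)}{\sqrt{\log(\Phi(\delta)/\rho)}}.\tag{9}$$
In particular, $s(\delta)=o(\Phi(\delta))$.

**Step 2: the mean.** For each $j\ge0$, cover the annulus $\{2^{-j-1}\delta<|q|\le2^{-j}\delta\}$ by balls $\{|q-h|\le\eta|h|\}$ with centers $h$ in that annulus. The number of balls needed depends only on $\eta$ and $d$. Apply Lemma B.2 to each ball, with $t+\sqrt{2\log(2+j)}$ in place of $t$. Sum the probabilities and integrate over $t$. By (9), this gives
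$$m(\delta)\le(1+\varepsilon)^2\Phi(\delta)+C\,\Phi(\delta)\sup_{j\ge0}\sqrt{\frac{\log(2+j)}{\log(2^jQ(\delta))}}.$$
The supremum tends to $0$, because $Q(\delta)\to\infty$.

In the other direction, Lemma B.3 and Step 1 give
$$\liminf_{\delta\downarrow0}\frac{m((1-\eta/4)\delta)}{\Phi(\delta)}\ge\frac{1-\varepsilon}{1+\varepsilon}.\tag{10}$$
As $m$ is non-decreasing and $\varepsilon$ is arbitrary, $m(\delta)\sim\Phi(\delta)$.

**Step 3: almost sure convergence.** By (F1), (9) and Step 2, for small $\delta$,
$$\mathbb P\big(|\omega(\delta)-m(\delta)|>\varepsilon m(\delta)\big)\le2\big(m(\delta)/\delta\big)^{-c\varepsilon^2}.\tag{11}$$
The ratio $m(\delta)/\delta$ tends to infinity, but it may do so very slowly. We therefore group the scales according to its value.

Let $\delta_j=(1-\eta/4)^j$, and choose $N$ with $\delta_N\le\varepsilon$. The sets
$$\mathcal S_l=\{j:(1+\varepsilon)^l\le m(\delta_j)/\delta_j<(1+\varepsilon)^{l+1}\}$$
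are finite. In each, mark the $N$ smallest and the $N$ largest elements, or all elements if there are fewer than $2N$. The bounds (11) are summable over marked indices. So, almost surely, $|\omega(\delta_j)/m(\delta_j)-1|\le\varepsilon$ for all large marked $j$.

Since $K$ is convex, $\omega(\delta)\le\lceil\delta/\delta'\rceil\,\omega(\delta')$ for $\delta'<\delta$. Let $j\in\mathcal S_l$ be unmarked, and put $j_-=\min\mathcal S_l$ and $j_+=\max\mathcal S_l$. Then $j_-\le j-N$ and $j_+\ge j+N$, so
$$\frac1{1+\varepsilon}\,\frac{\omega(\delta_{j_-})}{\delta_{j_-}}\le\frac{\omega(\delta_j)}{\delta_j}\le(1+\varepsilon)\frac{\omega(\delta_{j_+})}{\delta_{j_+}}.$$
Hence, almost surely, for all large $j$,
$$\frac{1-\varepsilon}{(1+\varepsilon)^2}\le\frac{\omega(\delta_j)}{m(\delta_j)}\le(1+\varepsilon)^3 .$$

By (10), $\liminf_jm(\delta_{j+1})/m(\delta_j)\ge(1-\varepsilon)/(1+\varepsilon)$. Since $\omega$ and $m$ are monotone, the upper and lower limits of $\omega(\delta)/m(\delta)$ as $\delta\downarrow0$ are almost surely $1+O(\varepsilon)$. Let $\varepsilon\to0$ along a sequence. ∎

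## C Proofs in Examples

Throughout, $L=\log(1/|h|)$.

### C.1 Proof of Proposition 3.1

The Matérn spectral density on $\mathbb R^{d'}$ is proportional to $(2\nu+|\xi|^2)^{-\nu-d'/2}$. So $F$ has density $c_0\lambda^{-1-2\gamma}(1+O(\lambda^{-2}))$ at infinity. Let $H(x)=\int(\theta\cdot x)^2d\varpi$. Then $w\le H$ and $w(x)=H(x)+O(|x|^4)$. Uniformly in the direction of $h$,
$$\sigma^2(h)\sim c_0|h|^{2\gamma}\int_0^\infty w\Big(\frac{\lambda h}{|h|}\Big)\frac{d\lambda}{\lambda^{1+2\gamma}}\quad(\gamma<1),\qquad\sigma^2(h)=H(h)(c_0L+O(1))\quad(\gamma=1).$$
Thus $c_\alpha$ exists. The samples are in $C^n$ by Theorem 3.1(2), and they are not in $C^{n+1}$ because $\int\lambda^2dF=\infty$. By Theorem 3.2, it remains to show that $\phi(h)\sim\sigma(h)\sqrt{2dL}$.

For the upper bound, apply Cauchy–Schwarz on $[0,L+4]$ and on each interval $[L+j,L+j+1]$ with $j\ge4$. The constraints with $|z|=e^{-j/2}|h|$ give
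$$\phi(h)\le\sigma(h)\sqrt{2d(L+4)}+C\sum_{j\ge4}s(e^{-j/2}|h|)=\sigma(h)\big(\sqrt{2dL}+O(1)\big).$$

For the lower bound, let $z\in Z_h$ with $u=u(h,z)\le(1-\varepsilon)L$, so that $|z|=e^{-u}$. By Lemma B.1(2), uniformly in such $z$,
$$(1+\varepsilon)V(h,z)\ge\sigma^2(h)-H(h)\int_{\lambda<Re^u}\lambda^2dF\ge\sigma^2(h)\big(1-u/L-o(1)\big).$$
So for small $h$, the function equal to $\sigma(h)/\sqrt{(1+\varepsilon)L}$ on $[0,(1-\varepsilon)L]$, and to zero elsewhere, is admissible. As $\varepsilon$ is arbitrary, the lower bound follows.

For $\nu=1$ we have $k_r(t)=1-t^2\log(1/t)+O(t^2)$, so $c_\alpha=\sqrt2$. ∎

### C.2 Proof of Proposition 3.2

Here $F=G$. For fixed $R$, split the integral at $\rho^{-1/2}$ and at $\varepsilon/\rho$, with $\varepsilon$ arbitrarily small. This shows that
$$\int_{\lambda\le R/\rho}[\lambda\rho]^2dG=o\big((\log(1/\rho))^{-\beta}\big)\qquad\text{as }\rho\to0 .$$
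Since $w\to2$ at infinity, we get $\sigma^2(h)\sim L^{-\beta}$. By Theorem 3.1(2), the samples are in $C^0$ but not in $C^1$.

Let $z\in Z_h$ and $\rho=\min(|h|,|z|)$. We always have $v(\lambda h,\lambda z)\le C[\lambda\rho]^2$. For $\lambda>R/\rho$, the value $v(\lambda h,\lambda z)$ is uniformly close to $2$ when $R$ is large. Therefore, uniformly in $z\in Z_h$ as $h\to0$,
$$V(h,z)\sim(\log(1/\rho))^{-\beta}=L^{-\beta}\,b\big(u(h,z)/L\big),\qquad b(x)=\max\Big(1,\frac{1+x}2\Big)^{-\beta}.$$
The values $u(h,z)$ fill $[0,\infty)$ apart from an interval of bounded length around $L$. On that interval, $\int a^2\le\sigma^2(h)$ supplies the same constraint up to a factor $1+o(1)$. Rescaling gives $\phi(h)\sim\sqrt{2d}\,L^{(1-\beta)/2}C_*$, where
$$C_*=\sup\Big\{\int_0^\infty a:\ \int_x^\infty a^2\le b(x)\text{ for all }x\ge0\Big\}.$$

The root $t_\beta$ exists and is unique because $t^{\beta+1}-(\beta+1)t+\beta/2$ is convex, unbounded above and negative at $1$. Put
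$$a_*(x)=\sqrt{\beta/2}\,\max\Big(t_\beta,\frac{1+x}2\Big)^{-(\beta+1)/2}.$$
For $x\ge2t_\beta-1$ we have $\int_x^\infty a_*^2=b(x)$. For smaller $x$, this integral is the tangent line to the convex function $((1+x)/2)^{-\beta}$ at $2t_\beta-1$. The equation for $t_\beta$ says that this line has value $1$ at $x=0$. So $a_*$ satisfies the constraints.

For any $a$ satisfying them, Fubini's theorem gives
$$\int_0^\infty\frac{a^2}{a_*}=\frac1{a_*(0)}\int_0^\infty a^2+\int_{2t_\beta-1}^\infty\Big(\int_x^\infty a^2\Big)\,d\Big(\frac1{a_*}\Big)(x)\le\int_0^\infty a_* .$$
The inequality holds because $1/a_*$ is non-decreasing and $a_*$ meets every constraint used with equality. Since $2a\le a_*+a^2/a_*$, we conclude that $C_*=\int_0^\infty a_*=C_\beta$. Theorem 3.2 completes the proof. ∎

### C.3 Proof of Proposition 3.3

(1) For $j\ge2$, let $c_j=2^{-j\gamma}/\sqrt{\log j}$. Define
$$f_1(x)=\sum_{i=1}^d\sum_{j\ge2}c_j\big(\xi_{ij}\cos(2^jx_i)+\xi'_{ij}\sin(2^jx_i)\big),$$
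with independent standard Gaussian coefficients. Let $f_2$ be the properly isotropic GP whose measure $G$ has mass $c_j^2$ at each point $2^j$.

For both processes, $\sigma^2(h)\le C\sum_jc_j^2[2^jh]^2$. A single term with $2^j|h|\in(\frac12,1]$ gives a lower bound of the same order. So both satisfy $\sigma^2(h)\asymp|h|^{2\gamma}/\log L$.

Almost surely $|\xi_{ij}|+|\xi'_{ij}|=O(\sqrt{\log j})$. Hence, with a random constant, $|\Delta_hf_1|\le C\sum_j2^{-j\gamma}[2^jh]\le C|h|^\gamma$. By Theorem 3.1(2), $f_2$ does not have samples in $C^{0,\gamma}_{\mathrm{loc}}$.

(2) For $f_2$, the terms of (b) are eventually at most $j^{-cA}$. So (b) holds, and therefore (a) fails. Now replace $c_j$ by $2^{-j\gamma}$ in $f_1$. Then $\mathbb E\sup|\Delta_hf_1|\le C|h|^\gamma$, so (a) holds by (2). But $\sigma(h)\asymp|h|^\gamma$, so (b) fails.

(3) Let $\lambda_j=2^{4^j}$ and
$$f(x)=\sum_{j\ge1}\lambda_j^{-1/2}\big(\xi_j\cos(\lambda_jx)+\xi_j'\sin(\lambda_jx)\big).$$
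The series converges uniformly almost surely, and the kernel is not $C^2$. At $\delta_j=\pi/\lambda_j$, the terms other than the $j$-th contribute $o(\lambda_j^{-1/2})$ in mean to the modulus. So $\lambda_j^{1/2}\omega_{[0,1]}(f,\delta_j)$ converges in law to $2\sqrt{\xi_1^2+\xi_1'^2}$, which is not constant. ∎
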